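# Weak Dependence in Place of Sparsity: Sharp Rates for Inference in the Panel Partial Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a treatment coefficient in a short panel with $n$ individuals and $p\ge n$ controls that follow an approximate factor model. Existing procedures assume both that the idiosyncratic components are weakly dependent and that their coefficients are sparse. We ask what can be done under weak dependence alone, with the outcome and the treatment viewed as two more series in the panel. The answer depends on the ratio $\kappa$ of the largest absolute row sum of the idiosyncratic covariance matrix to its smallest eigenvalue. Weak dependence forces the ordered coefficients to decay like $j^{-(1+\beta)/2}$, for an explicit $\beta=\beta(\kappa)$ that cannot be improved. When $p\ge n^{2+\delta}$, the minimax rate for the treatment coefficient is $(\log p/n)^{\min(\beta,1/2)}$, up to a logarithm at the transition point, which is exactly $\kappa=9$. Under a mild uniform summability condition, root-$n$ inference is possible for $\kappa<9$ and impossible for $\kappa>9$. A $k$-step thresholding algorithm attains these rates. The factor-lasso can fail to be root-$n$ consistent for every $\kappa>2$.

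## 1. Introduction

A researcher with more controls than observations must restrict the model in some way, and the credibility of the analysis rests on that restriction. Hansen and Liao (2019), henceforth HL, combine two familiar restrictions. In a single cross-section their model reads
$$y_i=\alpha d_i+\xi'f_i+U_i'\theta+\epsilon_i,\qquad d_i=\delta_d'f_i+U_i'\gamma_d+\eta_i,\qquad X_i=\Lambda f_i+U_i .$$
They assume that $U_i$ is weakly dependent, in that its covariance matrix $\Sigma$ has bounded absolute row sums. They also assume that $\theta$ and $\gamma_d$ are approximately sparse. Their factor-lasso removes the factors and then applies the double selection of Belloni, Chernozhukov and Hansen (2014).

The two assumptions have different standing. Weak dependence is part of the usual definition of an approximate factor model (Bai and Ng, 2002). Sparsity is an additional belief, and it has been questioned for economic data (Giannone, Lenza and Primiceri, 2021; Kolesár, Müller and Roelsgaard, 2023). In applications such as those of HL, the outcome and the treatment are aggregates of the same kind as the controls. It is then natural to extend weak dependence to their idiosyncratic parts. Once this is done, is sparsity still needed?

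The answer is governed by the *dependence index* $\kappa$, a bound on the largest absolute row sum of $\Sigma$ divided by its smallest eigenvalue. Define
$$\psi(\beta)=\max_{u\ge0}\frac{\cosh(\beta u)-1}{\cosh u+1},\qquad 0<\beta<1. \tag{1.1}$$
This function increases continuously from $0$ to $1$. For $\kappa>2$, let $\beta(\kappa)$ solve $\psi(\beta)=1/(\kappa-1)$. Since $\psi(1/2)=\max_{x\ge1}(x-1)/(2x^2)=1/8$, we have $\beta(9)=1/2$.

Our first contribution is to show that weak dependence implies a definite amount of approximate sparsity. The $j$th largest coefficient is $O(j^{-(1+\beta)/2})$, whatever the dimension, and this order is attained. Tessera (2011), building on Kesten (1959), showed that inversion need not preserve bounded row sums. Interpolation in the manner of Šneĭberg (1974) bounds the inverse on $\ell_q$ for some $q<2$. To our knowledge the exact exponent is new.

This amount of sparsity is too little for existing theory. Bradic, Chernozhukov, Newey and Zhu (2019) show that root-$n$ estimation over approximately sparse classes requires one of the two regressions to have $s$-term approximation error of smaller polynomial order than $s^{-1/2}$. Here the error is $s^{-\beta/2}$ with $\beta<1$, for which their lower bound is $(\log p/n)^{\beta/(1+\beta)}$. We prove that the factor-lasso can have an error this large in our model.

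Our second contribution is an estimator that does better, with a matching lower bound. It uses weak dependence a second time, to denoise products of the covariance matrix with vectors. Its rate is $(\log p/n)^{\min(\beta,1/2)}$. When $\kappa<9$ and the rows are uniformly summable, it is asymptotically normal with the oracle variance. For $\kappa$ just below 9 it is thus root-$n$ consistent, while the error of the factor-lasso can be close to $n^{-1/3}$. For $\kappa>9$ no root-$n$ estimator exists.

Other work on factors and regularized regression keeps sparsity as an assumption (Guo, Ćevid and Bühlmann, 2022; Fan, Masini and Medeiros, 2023). Methods for dense outcome equations move it to the conditional dependence among regressors (Zhu and Bradic, 2018; Xiong, Chen, Long and Li, 2026). Second-order corrections remove the bias lying in a working space (Chernozhukov and Shi, 2026). The closest statistical literature thresholds the entries of a covariance matrix whose rows are bounded in $\ell_r$, $r<1$ (Bickel and Levina, 2008; Cai and Zhou, 2012; Fan, Liao and Mincheva, 2013). Its spectral-norm rate $(\log p/n)^{(1-r)/2}$ gives nothing at $r=1$. Indeed, $\Sigma$ cannot in general be consistently estimated in spectral norm in our model.

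Section 2 gives the model and the algorithm. Section 3 states the assumptions and the positive results, and Section 4 the lower bounds. All proofs are in the appendices.

We write $v_{(j)}$ for the $j$th largest absolute entry of a vector $v$, and call $v$ $m$-sparse if it has at most $m$ nonzero entries. For a matrix, $\|A\|$ is the spectral norm, $\|A\|_\infty$ the largest absolute row sum, and $\phi_{\min}(A)$ the smallest eigenvalue. Positive constants $c,C$ depend only on the constants in the assumptions, and $\asymp$ denotes equality up to such constants.

## 2. Panel Model and Algorithm

### 2.1. The Partial Factor Model without Sparsity

For $i\le n$ and $t\le T$, the model of HL is
$$\begin{aligned}
y_{it}&=\alpha d_{it}+\xi_t'f_i+U_{it}'\theta+g_i+\nu_t+\epsilon_{it},\\
d_{it}&=\delta_{dt}'f_i+U_{it}'\gamma_d+\zeta_i+\mu_t+\eta_{it},\\
X_{it}&=\Lambda_tf_i+w_i+\rho_t+U_{it},
\end{aligned}$$
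with $K$ latent factors and unrestricted individual and time effects. Put $\gamma_y=\theta+\alpha\gamma_d$. Up to the additive effects, $Z_{it}=(y_{it},d_{it},X_{it}')'$ equals $L_tf_i+V_{it}$, where $L_t$ stacks the reduced-form loadings and
$$V_{it}=(U_{it}'\gamma_y+\alpha\eta_{it}+\epsilon_{it},\ \ U_{it}'\gamma_d+\eta_{it},\ \ U_{it}')'.$$

Let two dots denote deviation from the time average, and set
$$\Gamma=\frac1{T-1}\sum_{t=1}^TE\,\ddot V_{it}\ddot V_{it}'.$$
Let $\Sigma$ be the $p\times p$ block of $\Gamma$ belonging to the controls. Let $\pi_y,\pi_d\in\mathbb R^p$ be the corresponding parts of the first two columns. Under the exogeneity condition below, $\Sigma\gamma_x=\pi_x$ for $x\in\{y,d\}$.

### 2.2. Estimation Algorithm

Given a sample of $n_1$ individuals, we remove the factors as HL do. Let $\tilde Z_t$ be the $n_1\times(p+2)$ matrix of two-way demeaned data in period $t$, and $\tilde X_t$ its last $p$ columns. Let $\widehat F$ hold the leading $K$ left singular vectors of $[\tilde X_1,\dots,\tilde X_T]$. With $\widehat V_t$ the residual from regressing $\tilde Z_t$ on $\widehat F$, put
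$$\widehat\Gamma=\frac1{n_1(T-1)}\sum_t\widehat V_t'\widehat V_t,$$
with blocks $\widehat\Sigma,\widehat\pi_y,\widehat\pi_d$.

We solve $\Sigma\gamma=\pi$ by iteration, which requires only products $\Sigma v$. Let $\mathcal S(\cdot\,;\ell)$ be coordinatewise soft thresholding at level $\ell$. Split $v=\sum_{l\ge0}v^{[l]}$, where $v^{[l]}$ keeps the entries whose rank by absolute size lies in $[2^l,2^{l+1})$. Define
$$\mathcal A(v)=\sum_l\mathcal S\big(\widehat\Sigma v^{[l]};\ \lambda_n\|v^{[l]}\|_2\big),\qquad\lambda_n=C_0\sqrt{\log p/n}.$$
The noise in $\widehat\Sigma v^{[l]}$ is proportional to $\|v^{[l]}\|_2$. Blocks of small coefficients are therefore thresholded at a low level, and coefficients far below $\lambda_n$ can be recovered.

Let $\mathcal H$ keep the $\bar m=\lfloor\delta_1\lambda_n^{-2}\rfloor$ largest entries of a vector in absolute value. The constant $C_1$ is the bound in the assumptions below. The constants $C_0\ge1$ and $\delta_1\le1$ are fixed in Appendices B and C and depend only on $(C_1,K,T)$. We take $n$ even.

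> **Algorithm ($k$-Step Block Thresholding).**
>
> 1. Split the individuals into two halves. Compute $\widehat V_t$ and $\widehat\Gamma$ separately in each.
> 2. In each half, for $x\in\{y,d\}$, start at $v=0$ and repeat $k=\lceil4C_1^2\log n\rceil$ times
> $$v\leftarrow\mathcal H\Big(v+\frac{\mathcal S(\widehat\pi_x;\lambda_n)-\mathcal A(v)}{2C_1}\Big).$$
> Call the result $\widehat\gamma_x$. Put $\widehat w_y=(1,0,-\widehat\gamma_y')'$ and $\widehat w_d=(0,1,-\widehat\gamma_d')'$.
> 3. Set $\widehat e_{it}=\widehat V_{it}'\widehat w_y$ and $\widehat\eta_{it}=\widehat V_{it}'\widehat w_d$, with the weights taken from the half that does not contain $i$.
> 4. Report
> $$\widehat\alpha=\frac{\sum_{i,t}\widehat\eta_{it}\widehat e_{it}}{\sum_{i,t}\widehat\eta_{it}^2},\qquad\widehat{se}^{\,2}=\frac{\sum_i\big(\sum_t\widehat\eta_{it}\widehat\epsilon_{it}\big)^2}{\big(\sum_{i,t}\widehat\eta_{it}^2\big)^2},\qquad\widehat\epsilon_{it}=\widehat e_{it}-\widehat\alpha\widehat\eta_{it}.$$

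The algorithm does not use $\kappa$. Dyadic splitting of a vector appears, for known matrices, in the adaptive wavelet method of Cohen, Dahmen and DeVore (2001). Hard thresholding at an inflated size follows Jain, Tewari and Kar (2014), and cross-fitting follows Chernozhukov et al. (2018).

## 3. Assumptions and Asymptotic Theory

### 3.1. Regularity Conditions

We hold $K\ge1$ and $T\ge2$ fixed and let $n\to\infty$ with $p\ge n$ and $\log p=o(n)$. Fix $\kappa>2$ and $C_1\ge\kappa+5K$. The lower bound on $C_1$ only ensures that the examples in Section 4 are admissible.

**Assumption 3.1 (DGP).**

(i) The vectors $(f_i',V_{i1}',\dots,V_{iT}')'$ are i.i.d. with mean zero, $Ef_if_i'=I_K$ and $EV_{it}f_i'=0$. Their inner product $\chi$ with any unit vector satisfies $E\exp(\chi^2/C_1^2)\le2$.

(ii) The processes $U$, $\eta$ and $\epsilon$ are mutually uncorrelated at all leads and lags. Also $\phi_{\min}(\Gamma)\ge1/C_1$ and $\operatorname{Var}(\sum_t\ddot\eta_{it}\ddot\epsilon_{it})\ge1/C_1$.

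(iii) The entries of $L_t$ are bounded by $C_1$, and $p^{-1}\sum_t\ddot\Lambda_t'\ddot\Lambda_t\succeq I_K/C_1$.

Conditional heteroskedasticity and serial correlation are allowed. Part (i) asks for joint sub-Gaussianity, whereas HL impose it coordinate by coordinate.

**Assumption 3.2 (Weak Dependence).**

(i) $\max_{j,t}\sum_{k,s}|EV_{it,j}V_{is,k}|\le C_1$.

(ii) $\|\Sigma\|_\infty\le\kappa\,\phi_{\min}(\Sigma)$.

Part (i) is the unconditional form of HL's Assumption 3.1(iii), extended to the outcome and the treatment. The extension is automatic when $|\alpha|+\|\theta\|_1+\|\gamma_d\|_1$ is bounded, but it also admits coefficients with unbounded $\ell_1$ norm. It implies $\|\Gamma\|_\infty\le2C_1$, and hence $\|\pi_x\|_1\le2C_1$.

Delete the $\lceil n^{1/4}\rceil$ largest absolute entries of each row of $\Gamma$, and let $\tau_n$ be the largest absolute row sum that remains.

**Assumption 3.3 (Uniform Summability).** $\tau_n\le1/\log p$ and $\log p=n^{o(1)}$.

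Given the growth condition, the bound on $\tau_n$ holds for large $n$ if the rows of $\Gamma$ are bounded in $\ell_r$ for any fixed $r<1$.

Let $\mathcal P(\kappa)$ be the class of DGPs satisfying Assumptions 3.1 and 3.2. Let $\mathcal P_0(\kappa)$ be the subclass that also satisfies Assumption 3.3. From now on $\beta=\beta(\kappa)$.

### 3.2. Main Results

**Theorem 3.1.** *Let $\Sigma$ be a symmetric matrix of any dimension with $\Sigma\succeq I$ and $\|\Sigma\|_\infty\le\kappa$. Then $\gamma=\Sigma^{-1}\pi$ satisfies*
$$\gamma_{(j)}\le C\|\pi\|_1\,j^{-(1+\beta)/2}\quad\text{for all }j. \tag{3.1}$$
*Conversely, for every $m$ there are such a $\Sigma$ and a $\pi$ with $\|\pi\|_1=1$ for which $\gamma_{(j)}\ge c\,j^{-(1+\beta)/2}$ for all $j\le m$. The matrix can be taken to have constant diagonal and at most $C$ nonzero entries per row. The constants depend only on $\kappa$.*

For $\kappa<2$ the Neumann series gives $\|\gamma\|_1\le\|\pi\|_1/(2-\kappa)$, which is why we take $\kappa>2$. The constant diagonal shows that standardizing the controls does not improve the worst case.

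The next result holds whatever the decay of the coefficients. Put
$$\omega_j=\min(1,\lambda_n\sqrt j)\,\chi_j,\qquad\chi_j=\min(1,\ \tau_n+\lambda_nn^{1/4}\sqrt j).$$

**Proposition 3.1.** *With probability tending to one uniformly over $\mathcal P(\kappa)$,*
$$\|\widehat\gamma_x-\gamma_x\|_2^2\le C\omega_1+C\sum_j\omega_j\,\gamma_{x,(j)}^2,\qquad x\in\{y,d\}.$$

**Theorem 3.2.** *Let $r_n=(\log p/n)^{\min(\beta,1/2)}$. If $\kappa\ne9$, then uniformly over $\mathcal P(\kappa)$,*
$$|\widehat\alpha-\alpha|+\|\widehat\gamma_y-\gamma_y\|_2^2+\|\widehat\gamma_d-\gamma_d\|_2^2=O_P(r_n).$$
*If $\kappa=9$, the same holds with $r_n\log n$.*

**Theorem 3.3.** *Let $\kappa<9$. Uniformly over $\mathcal P_0(\kappa)$,*
$$\sqrt n(\widehat\alpha-\alpha)=\frac{n^{-1/2}\sum_{i,t}\ddot\eta_{it}\ddot\epsilon_{it}}{\sum_tE\ddot\eta_{it}^2}+o_P(1),\qquad\frac{\widehat\alpha-\alpha}{\widehat{se}}\to^d\mathcal N(0,1).$$

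The expansion is that of an oracle who knows the factors and both coefficient vectors. The usual confidence interval is therefore uniformly valid.

The proofs use $\kappa$ only through (3.1). So Theorem 3.3 also holds for any value of $\kappa$ if the ordered coefficients are $O(j^{-3/4-c})$ for some $c>0$. Without weak dependence, the critical decay is $j^{-1}$.

## 4. Limits to Inference

### 4.1. Lower Bounds for All Estimators

**Theorem 4.1.** *Suppose $p\ge n^{1+\delta}$ for some $\delta>0$.*

*(i) If $\kappa\le9$, or if $p\ge n^{2+\delta}$, then for some $c>0$,*
$$\liminf_n\ \inf_{\check\alpha}\sup_{P\in\mathcal P(\kappa)}P\big(|\check\alpha-\alpha|\ge c\,r_n\big)\ge\tfrac12 .$$

*(ii) If $\kappa>9$ and $\log p=n^{o(1)}$, then for some $c>0$,*
$$\liminf_n\ \inf_{\check\alpha}\sup_{P\in\mathcal P_0(\kappa)}P\big(|\check\alpha-\alpha|\ge n^{-1/2+c}\big)\ge\tfrac12 .$$

Part (i) matches Theorem 3.2. It also shows that some condition like Assumption 3.3 is needed to remove the factor $\sqrt{\log p}$. Part (ii) shows that the number 9 in Theorem 3.3 cannot be raised. The alternatives used for $\kappa>9$ in part (i) differ from the null by a constant in $\|\Sigma\|$-distance, which proves the claim in the Introduction about spectral-norm estimation.

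### 4.2. The Factor-Lasso

Compute $\widehat V_t$ on the full sample and stack it over $t$ as $[\widehat y,\widehat d,\widehat U]$. Put $N=n(T-1)$. The factor-lasso minimizes
$$N^{-1}\|\widehat x-\widehat Uv\|_2^2+2\sum_j\ell_j^x|v_j|,\qquad x\in\{y,d\}.$$
Its estimator $\widehat\alpha_{FL}$ is the coefficient on $\widehat d$ when $\widehat y$ is regressed on $\widehat d$ and the columns selected in either problem. Suppose the errors have unit variance and are independent over time and of the controls. HL's penalty, with loadings that are asymptotically valid in the sense of Belloni et al. (2012), then satisfies
$$\underline c\le\ell_j^x\big/\sqrt{2\Sigma_{jj}\log p/N}\le\bar c\quad\text{for all }j,x \tag{4.1}$$
with probability tending to one, for some constants $1<\underline c\le\bar c$.

**Theorem 4.2.** *For every $\kappa>2$ and $1<\underline c\le\bar c$, there is a sequence of Gaussian DGPs in $\mathcal P(\kappa)$ with such errors, with $\alpha=0$ and with $\tau_n=0$ for large $n$, on which (4.1) implies*
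$$P\Big(\widehat\alpha_{FL}\ge c\,(\log p/n)^{\beta/(1+\beta)}\Big)\to1 .$$

Since $\beta/(1+\beta)<\min(\beta,1/2)$, the factor-lasso is polynomially suboptimal for every $\kappa>2$. Any interval of length $O_P(n^{-1/2})$ centred at it has coverage tending to zero on this sequence. These DGPs violate HL's sparsity assumption, so their theorem is unaffected.

We leave three cases open: the logarithm and root-$n$ inference at $\kappa=9$, the exact exponent when $\kappa>9$ and $p<n^{2+\delta}$, and growing $T$. The tuning constants are theoretical, and we have not studied finite-sample performance.

## Appendix A. Proof of Theorem 3.1

### A.1. The decay bound

The argument uses exponential weights as in Combes and Thomas (1973). It tests the equation against a power of its solution, as in the Stroock–Varopoulos inequality (see Liskevich and Semenov, 1996).

Let $\|\pi\|_1=1$, so that $\|\gamma\|_\infty\le\|\gamma\|_2\le1$. Write $\psi=1/(\kappa-1)$, $r=2\beta/(1+\beta)<1$ and $\varepsilon=\psi^{1/(1-\beta)}<1$. The matrix $B=\Sigma-I$ is positive semidefinite, and $\|B\|_\infty\le1/\psi$ because $\Sigma_{jj}\ge1$. Fix $t>0$ and set
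$$w_j=\max(|\gamma_j|,t)^{-r/2},\qquad z_j=w_j\gamma_j,\qquad h_{jk}=\cosh\log(w_j/w_k),\qquad J=\{j:|\gamma_j|>\varepsilon t\}.$$

**Step 1: Test the equation.** We have $|w_j^2\gamma_j|\le|\gamma_j|^{1-r}\le1$. Multiply row $j$ of $\Sigma\gamma=\pi$ by $w_j^2\gamma_j$, sum, and symmetrize:
$$\|z\|_2^2+\sum_{j,k}B_{jk}z_jz_kh_{jk}\le1. \tag{A.1}$$

**Step 2: A two-point inequality.** We claim that
$$|z_jz_k|\,\big|h_{jk}-1-\psi1_{\{j,k\in J\}}\big|\le\frac\psi2\big(z_j^21_{\{j\in J\}}+z_k^21_{\{k\in J\}}\big). \tag{A.2}$$
Assume $z_jz_k\ne0$ and put $u=\big|\log|z_j/z_k|\big|$. As functions of $\log|\gamma_j|$, the pair $(\log w_j,\log|z_j|)$ has slopes $(0,1)$ below $\log t$ and $(-r/2,1-r/2)$ above it. Since $(r/2)/(1-r/2)=\beta$, it follows that $1\le h_{jk}\le\cosh(\beta u)$.

If $j,k\in J$, then (1.1) gives $-\psi\le h_{jk}-1-\psi\le\psi\cosh u$. Now (A.2) follows from $|z_jz_k|\cosh u=(z_j^2+z_k^2)/2$.

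Otherwise, by symmetry, let $k\notin J$. If $|\gamma_j|\le t$, then $h_{jk}=1$ and the left side vanishes. If $|\gamma_j|>t$, then $j\in J$ and $e^{-u}=|z_k/z_j|\le\varepsilon$. The left side is then at most $z_j^2e^{-(1-\beta)u}/2\le\psi z_j^2/2$.

**Step 3: Conclude.** By (A.2),
$$\sum_{j,k}B_{jk}z_jz_kh_{jk}\ge z'Bz+\psi\,z_J'Bz_J-\psi\|B\|_\infty\|z_J\|_2^2\ge-\|z_J\|_2^2 .$$
So (A.1) gives $\|z_{J^c}\|_2^2\le1$, that is, $\sum_{|\gamma_j|\le\varepsilon t}\gamma_j^2\le t^r$. Hence $\#\{j:x<|\gamma_j|\le2x\}\le Cx^{r-2}$ for every $x>0$. Summing over $x,2x,4x,\dots$ gives $\#\{j:|\gamma_j|>x\}\le Cx^{-2/(1+\beta)}$, which is (3.1). ∎

### A.2. Layered covariance matrices

The following family is a weighted version of the trees of Kesten and Tessera. It serves for all our lower bounds.

Let $u>0$ attain the maximum in (1.1). Put $a=1/(\cosh\beta u-1)$ and $D=1+a$, so that
$$D=a\cosh\beta u,\qquad\kappa=D+a\cosh u .$$
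Fix a depth $H\ge0$. Take disjoint sets of coordinates $I_0,\dots,I_H$ of sizes
$$m_l=\big\lceil e^{ul}+(\cosh u-1)^{-1}\big\rceil^2\asymp e^{2ul},$$
and a terminal set $I_{H+1}$ of any size $m_{H+1}\ge m_H$. Let $\iota_l$ be the indicator of $I_l$ divided by $\sqrt{m_l}$.

Let $W_l$ be a nonnegative matrix supported on $I_l\times I_{l+1}$, with row sums $(m_{l+1}/m_l)^{1/2}$ and column sums $(m_l/m_{l+1})^{1/2}$. The *dense* choice is $\iota_l\iota_{l+1}'$. For the *sparse* choice, partition $[0,1]$ into $m_l$ and into $m_{l+1}$ equal intervals, and take $\sqrt{m_lm_{l+1}}$ times the lengths of the overlaps. We use the sparse choice unless stated otherwise.

For $b\in[0,a/2]$, let $a_l=a/2$ for $l<H$ and $a_H=b(m_H/m_{H+1})^{1/2}$. Define
$$\Sigma=DI_p-\sum_{l=0}^Ha_l(W_l+W_l'),\qquad\pi=\iota_0/\sqrt{m_0},\qquad\gamma=\Sigma^{-1}\pi,\qquad Q(b)=\pi'\gamma .$$

**Lemma A.1.** *We have $\Sigma\succeq I$, $\|\Sigma\|_\infty\le\kappa$, $\|\pi\|_1=1$ and $\gamma=\sum_lg_l\iota_l$. With constants depending only on $\kappa$:*

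*(i) if $b=0$, then $g_l\asymp m_l^{-\beta/2}$ for $l\le H$;*

*(ii) $g_{H+1}\asymp a_Hm_H^{-\beta/2}$ and $Q(b)-Q(0)\asymp a_H^2m_H^{-\beta}$.*

*Proof.* Schur's test gives $\|W_l\|\le1$. Hence
$$x'\Sigma x\ge D\|x\|_2^2-a\sum_l\|x_{I_l}\|_2\|x_{I_{l+1}}\|_2\ge\|x\|_2^2 .$$
With $m_{-1}=0$, the definition of $m_l$ gives $\sqrt{m_{l-1}}+\sqrt{m_{l+1}}\le2\sqrt{m_l}\cosh u$ for $l<H$. Rows in these layers thus have absolute sum at most $D+a\cosh u$. All other rows have absolute sum at most $D+a$.

Since $W_l\iota_{l+1}=\iota_l$ and $W_l'\iota_l=\iota_{l+1}$, the span of the $\iota_l$ is invariant under $\Sigma$. Let $G$ be the inverse of the tridiagonal matrix on $\{0,\dots,H\}$ with diagonal $D$ and off-diagonal $-a/2$. Direct substitution shows
$$G_{l0}=\frac2a\,\frac{\sinh((H+1-l)\beta u)}{\sinh((H+2)\beta u)}\asymp m_l^{-\beta/2},\qquad G_{HH}=G_{00}\le\frac2a .$$
The equation $\Sigma\gamma=\pi$ becomes
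$$g_{H+1}=a_Hg_H/D,\qquad g_l=m_0^{-1/2}G_{l0}+(a_H^2/D)\,G_{lH}\,g_H\quad(l\le H).$$
This proves (i). Since $a_H^2G_{HH}/D\le1/2$, we have $g_H\asymp G_{H0}$ for every $b$. Part (ii) follows because $Q=m_0^{-1/2}g_0$. ∎

When $b=0$, the entries of $\gamma$ on $I_l$ are of order $m_l^{-(1+\beta)/2}$. Taking $m_H\ge m$ proves the converse in Theorem 3.1. ∎

## Appendix B. The Effect of Estimating the Factors

Consider a sample of $n_1\in\{n/2,n\}$ individuals. Let $\ddot V_t$ have rows $\ddot V_{it}'$, and let $\Gamma_n$ be $\widehat\Gamma$ computed with $\ddot V_t$ in place of $\widehat V_t$. All bounds are uniform over $\mathcal P(\kappa)$.

**Lemma B.1.** *(i) For $C_0$ large enough, the following event $\mathcal E$ has probability tending to one. For all $m\le n/\log p$ and all $m$-sparse $w,w^*$,*
$$|w'(\widehat\Gamma-\Gamma)w^*|\le\lambda_n\sqrt m\,\|w\|_2\|w^*\|_2 . \tag{B.1}$$

*(ii) For nonrandom $w,w^*$,*
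$$\|(\widehat V_t-\ddot V_t)w\|_2=O_P(\|w\|_1),\qquad w'(\widehat\Gamma-\Gamma_n)w^*=O_P(\|w\|_1\|w^*\|_1/n).$$

*Proof.* We use three standard facts; see Vershynin (2018) for the first two and Wedin (1972) for the third.

- An average of $n_1$ independent centred variables with bounded sub-exponential norm exceeds $x$ in absolute value with probability at most $2e^{-cn_1\min(x,x^2)}$.
- An $n_1\times q$ matrix with independent centred sub-Gaussian rows has norm at most $C(\sqrt{n_1}+\sqrt q)$ with probability tending to one.
- If $A$ has rank $K$, the projections on the leading $K$ left (or right) singular vectors of $A$ and $A+E$ differ by at most $2\|E\|/\sigma_K(A)$.

**Step 1: The factor space.** Write $\mathbf X=[\tilde X_1,\dots,\tilde X_T]=\tilde F\mathbf\Lambda'+\tilde{\mathbf U}$. Here $\mathbf\Lambda$ stacks the $\ddot\Lambda_t$, $\mathbf U=[\ddot U_1,\dots,\ddot U_T]$, and tildes on $F$ and $\mathbf U$ denote column centring. Let $P$ and $\widehat P$ project on the spans of $(\mathbf 1,F)$ and $(\mathbf 1,\widehat F)$. Let $\widehat O$ hold the leading $K$ right singular vectors of $\mathbf X$. Put $O=\mathbf\Lambda(\mathbf\Lambda'\mathbf\Lambda)^{-1/2}$ and $R=(I-\widehat P)\tilde F$.

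With probability tending to one, $\|\mathbf U\|\le C\sqrt p$ and $\sigma_K(\tilde F\mathbf\Lambda')\ge c\sqrt{np}$. Therefore
$$\|\widehat P-P\|+\|(I-OO')\widehat O\|\le Cn^{-1/2},\qquad\|R\|\le C,\qquad\|(\mathbf\Lambda'\widehat O)^{-1}\|\le Cp^{-1/2}.$$
By construction,
$$\widehat V_tw=(I-\widehat P)\ddot V_tw+R\ddot L_t'w,\qquad\|\ddot L_t'w\|_2\le C\|w\|_1 . \tag{B.2}$$

**Step 2: Part (i).** Take a $1/4$-net of the unit sphere on each support of size $m$. There are at most $(9(p+2))^{2m}$ pairs of net points. A union bound over these pairs and over $m$ gives (B.1) for $\Gamma_n$.

A union bound over columns shows that every column $v$ of $\ddot V_t$ has $\|v\|_2\le C\sqrt n$ and $\|Pv\|_2\le C\sqrt{\log p}$. By (B.2), $\|(\widehat V_t-\ddot V_t)w\|_2\le C\sqrt{\log p}\,\|w\|_1$ for all $w$. For $m$-sparse unit vectors this is at most $C\sqrt{m\log p}$, while $\|\ddot V_tw\|_2\le C\sqrt n$. Part (i) follows.

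**Step 3: Part (ii).** Let $\|w\|_1=\|w^*\|_1=1$ and $e=\ddot V_tw$. Then $\|e\|_2=O_P(\sqrt n)$ and $\|Pe\|_2=O_P(1)$, so $\|\widehat Pe\|_2=O_P(1)$. With (B.2) this gives the first claim. Expanding the product in (B.2) reduces the second claim to $\|e'R\|=O_P(1)$.

The identity $(I-\widehat P)\mathbf X\widehat O=0$ gives $R=-(I-\widehat P)\mathbf U\widehat O(\mathbf\Lambda'\widehat O)^{-1}$. Hence
$$\|e'R\|\le Cp^{-1/2}\Big(\|e'\mathbf UO\|+n^{-1/2}\|e\|_2\|\mathbf U\|+\|\widehat Pe\|_2\|\mathbf U\|\Big).$$
The last two terms in the bracket are $O_P(\sqrt p)$. The vector $e'\mathbf UO$ is a sum of $n_1$ i.i.d. terms with bounded variance. The entries of $O$ are at most $Cp^{-1/2}$, so by Assumption 3.2(i) each term has mean at most $Cp^{-1/2}$. Thus $\|e'\mathbf UO\|=O_P(\sqrt n+n/\sqrt p)=O_P(\sqrt p)$. ∎

We use one consequence of (B.1) repeatedly. If $w$ is $m$-sparse, then on $\mathcal E$,
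$$(\widehat\Gamma-\Gamma)w=\zeta^1+\zeta^2,\qquad\|\zeta^1\|_2\le\lambda_n\sqrt m\,\|w\|_2,\qquad\|\zeta^2\|_\infty\le\lambda_n\|w\|_2 . \tag{B.3}$$
To see this, let $\zeta^1$ consist of the $m$ largest entries in absolute value.

## Appendix C. Convergence of the $k$-Step Algorithm

### C.1. Proof of Proposition 3.1

Work on $\mathcal E$ and drop the subscript $x$. Put $\mathcal N(v)^2=\sum_{j\le\bar m}\omega_jv_{(j)}^2$.

**Step 1: The denoised product.** We show that for every $\bar m$-sparse $v$,
$$\|\mathcal A(v)-\Sigma v\|_2\le C\mathcal N(v),\qquad\|\mathcal S(\widehat\pi;\lambda_n)-\pi\|_2^2\le C\omega_1, \tag{C.1}$$
with $C$ free of $\delta_1$.

Let $m=2^l\le\bar m$ and $x_l=\|v^{[l]}\|_2$. Soft thresholding is 1-Lipschitz, and $|\mathcal S(s+\zeta;\ell)-s|\le\min(|s|,2\ell)$ when $|\zeta|\le\ell$. By (B.3), the error of block $l$ is therefore $A_l+B_l$, where
$$\|A_l\|_2\le\lambda_n\sqrt m\,x_l,\qquad|B_l|\le\min\big(|\Sigma v^{[l]}|,\,2\lambda_nx_l\big)\ \text{ coordinatewise}.$$
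We have $\|\Sigma v^{[l]}\|_1\le C\sqrt m\,x_l$. Outside a set of $m\lceil n^{1/4}\rceil$ coordinates, the $\ell_1$ norm is at most $\tau_n\sqrt m\,x_l$. Together these give $\|B_l\|_1\le C\sqrt m\,\chi_mx_l$. For $l\le l'$, it follows that
$$|B_l'B_{l'}|\le\|B_l\|_1\|B_{l'}\|_\infty\le C\omega_{2^l}x_lx_{l'}\le C2^{-(l'-l)/4}(\omega_{2^l}\omega_{2^{l'}})^{1/2}x_lx_{l'} .$$
Summing, $\|\sum_lB_l\|_2^2\le C\sum_l\omega_{2^l}x_l^2\le C\mathcal N(v)^2$. By Cauchy–Schwarz,
$$\Big\|\sum_lA_l\Big\|_2^2\le\mathcal N(v)^2\sum_{2^l\le\bar m}\frac{\lambda_n2^{l/2}}{\chi_{2^l}}\le\mathcal N(v)^2\sum_{2^l\le\bar m}\big(\lambda_n2^{l/2}+n^{-1/4}\big)\le C\mathcal N(v)^2 .$$
The bound for $\widehat\pi$ is the single-block case $m=1$, applied to the first or second coordinate vector.

**Step 2: Hard thresholding.** Let $k_0<\bar m$. Let $J$ index the $k_0$ largest entries of $\gamma$, and put $\sigma=\|\gamma_{J^c}\|_2$. For any $z$, let $S$ be the set kept by $\mathcal H$. The entries of $z$ on $J\setminus S$ are no larger than those on $S\setminus J$, and $|J\setminus S|/|S\setminus J|\le k_0/\bar m$. Hence
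$$\|z_{J\setminus S}\|_2\le\sqrt{k_0/\bar m}\,\|z_{S\setminus J}\|_2\le\sqrt{k_0/\bar m}\,(\|z-\gamma\|_2+\sigma).$$
Since $\mathcal H(z)-\gamma=(z-\gamma)_{S\cup J}-z_{J\setminus S}-\gamma_{(S\cup J)^c}$,
$$\|\mathcal H(z)-\gamma\|_2\le\big(1+\sqrt{k_0/\bar m}\big)\big(\|z-\gamma\|_2+\sigma\big). \tag{C.2}$$

**Step 3: Contraction.** Put $\nu=1/(2C_1^2)$, so that $\|I-\Sigma/(2C_1)\|\le1-\nu$. Sorting absolute values is an $\ell_2$ contraction, and $\omega_{\bar m}\le\delta_1^{1/2}$. Thus $\mathcal N(v)\le\mathcal N(\gamma)+\delta_1^{1/4}\|v-\gamma\|_2$. By (C.1), the argument $z$ of $\mathcal H$ in the update satisfies
$$\|z-\gamma\|_2\le(1-\nu+C\delta_1^{1/4})\|v-\gamma\|_2+C\big(\omega_1^{1/2}+\mathcal N(\gamma)\big).$$
Fix $\delta_1$ so that $C\delta_1^{1/4}\le\nu/2$, and take $k_0=\lfloor\nu^2\bar m/16\rfloor$. By (C.2), the next iterate $v^+$ obeys
$$\|v^+-\gamma\|_2\le(1-\nu/4)\|v-\gamma\|_2+C\big(\omega_1^{1/2}+\mathcal N(\gamma)+\sigma\big).$$
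After $k$ steps the initial error contributes at most $n^{-1/2}\|\gamma\|_2\le C\omega_1^{1/2}$. Finally, $\omega_j\ge c$ for $j>k_0$, so $\sigma^2\le C\sum_j\omega_j\gamma_{(j)}^2$. ∎

### C.2. Proof of Theorems 3.2 and 3.3

**Step 1: The coefficients.** Apply Theorem 3.1 to $\Sigma/\phi_{\min}(\Sigma)$. With Proposition 3.1 it gives, on $\mathcal E$,
$$\|\widehat\gamma_x-\gamma_x\|_2^2\le\Delta_n^2:=C\sum_{j\ge1}\omega_jj^{-1-\beta}.$$
Using $\chi_j\le1$, the sum is $O(\lambda_n)$ if $\beta>1/2$, $O(\lambda_n\log n)$ if $\beta=1/2$, and $O(\lambda_n^{2\beta})$ if $\beta<1/2$. If $\beta>1/2$ and Assumption 3.3 holds, splitting the sum at $j=n^{1/4}$ gives
$$\Delta_n^2\le C\lambda_n\big(\tau_n+\lambda_nn^{3/8}+n^{-(\beta-1/2)/4}\big)=o(n^{-1/2}). \tag{C.3}$$
Because $\widehat\gamma_x$ is $\bar m$-sparse and $\bar m\le n$,
$$\|\widehat w_x\|_1^2/n\le C\big(\sqrt{\bar m}\,\Delta_n+\bar m^{(1-\beta)/2}\big)^2/n\le C(\Delta_n^2+n^{-\beta}). \tag{C.4}$$

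**Step 2: The score.** Let $w_y,w_d$ be the population weights. Put $w_\epsilon=w_y-\alpha w_d$ and $\widehat w_\epsilon=\widehat w_y-\alpha\widehat w_d$. Then $w_d'V_{it}=\eta_{it}$, $w_\epsilon'V_{it}=\epsilon_{it}$, and $\alpha=w_d'\Gamma w_y/w_d'\Gamma w_d$ is bounded.

Condition on the half that produces the weights, and let $\widehat\Gamma,\Gamma_n$ come from the other half. The vectors $\Gamma w_d$ and $\Gamma w_\epsilon$ vanish on the control coordinates, and $w_d'\Gamma w_\epsilon=0$. So $\widehat w_d'\Gamma_n\widehat w_\epsilon-w_d'\Gamma_nw_\epsilon$ has conditional mean
$$(\widehat w_d-w_d)'\Gamma(\widehat w_\epsilon-w_\epsilon)=O(\Delta_n^2)$$
and conditional standard deviation $O(\Delta_n/\sqrt n)$. Lemma B.1(ii) and (C.4) now give
$$\widehat w_d'\widehat\Gamma\widehat w_\epsilon=w_d'\Gamma_nw_\epsilon+O_P\big(\Delta_n^2+\Delta_nn^{-1/2}+n^{-\beta}\big).$$
In the same way, $\widehat w_d'\widehat\Gamma\widehat w_d=w_d'\Gamma w_d+o_P(1)$, and $w_d'\Gamma w_d\ge1/C_1$.

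The error $\widehat\alpha-\alpha$ is the ratio of these two quantities, each summed over the halves. This proves Theorem 3.2 and, with (C.3), the expansion in Theorem 3.3.

**Step 3: The standard error.** By Lemma B.1(ii), (C.3) and (C.4), the sums of squares of $\widehat\eta_{it}-\ddot\eta_{it}$ and of $\widehat\epsilon_{it}-\ddot\epsilon_{it}$ are $o_P(\sqrt n)$. Their sums of fourth powers are therefore $o_P(n)$. Cauchy–Schwarz and the law of large numbers give
$$n^{-1}\sum_i\Big(\sum_t\widehat\eta_{it}\widehat\epsilon_{it}\Big)^2=\operatorname{Var}\Big(\sum_t\ddot\eta_{it}\ddot\epsilon_{it}\Big)+o_P(1).$$
Lyapunov's theorem, applied along any sequence of DGPs in the class, completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

Both proofs use the following DGPs. The factors are standard normal and independent of $V$. The additive effects and the loadings of $y$ and $d$ are zero, and $\Lambda_t=0$ for $t\ge2$. The first $\lfloor p/2\rfloor$ rows of $\Lambda_1$ are zero, and the others cycle through the coordinate vectors of $\mathbb R^K$.

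The $V_{it}$ are Gaussian and i.i.d. over $i$ and $t$, with $\Sigma,\pi,\gamma,Q$ as in Lemma A.1. Note that $0\le Q\le1$. Given $U_{it}$, the first two coordinates of $V_{it}$ both have mean $U_{it}'\gamma$. Their conditional covariance $\Omega$ is either $I_2$ or $I_2+(1-Q)\mathbf 1\mathbf 1'$.

Then $\|\Gamma\|_\infty\le\kappa+2$. Since $\Omega\succeq I$, $\Sigma\succeq I$ and $\|\gamma\|_2\le1$, we also have $\phi_{\min}(\Gamma)\ge(1+\sqrt2)^{-2}$. These DGPs therefore lie in $\mathcal P(\kappa)$ for large $n$.

### D.1. Proof of Theorem 4.1

We use a mixture over sparse alternatives, as in Ren, Sun, Zhang and Zhou (2015) and Cai and Guo (2017). The new feature is that the hidden set is attached to a deep layer.

**Step 1: Separation.** Take $\Omega=I_2+(1-Q)\mathbf 1\mathbf 1'$. The leading $2\times2$ block of $\Gamma$ is then $I_2+\mathbf 1\mathbf 1'$ for every $b$, and $\alpha=(1-Q)/(2-Q)$.

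Put $\lambda=\sqrt{\log p/n}$. Choose $H$ with $m_H\le\lambda^{-2}$, and let $m=m_{H+1}=\lceil\sqrt{m_H}/\lambda\rceil\ge m_H$. Place $I_0,\dots,I_H$ among the first $\lfloor p/2\rfloor$ controls.

The null has $b=0$. The alternative has $b>0$, the dense choice of $W_H$, and $I_{H+1}=S$, where $S$ is drawn uniformly from the $m$-subsets of the last $\lceil p/2\rceil$ controls. All alternatives have the same $\alpha$. Since $|d\alpha/dQ|\ge1/4$, Lemma A.1(ii) separates it from the null value by at least
$$c\,a_H^2m_H^{-\beta}\asymp b^2\lambda\,m_H^{1/2-\beta}. \tag{D.1}$$

**Step 2: The chi-square distance.** Split $V_{it}$ into a core and the rest. The core consists of the first two coordinates and $I_0,\dots,I_H$. Its covariance $\Gamma_0$ is the same under all hypotheses, as is the covariance $DI$ of the rest.

After whitening both blocks, the cross-covariance under $S$ is $\varrho\,q\,\iota_S'$. Here $\iota_S$ is the normalized indicator of $S$, and $q$ is a unit vector free of $S$. The control block of $\Gamma_0^{-1}$ is the inverse of the core block of $\Sigma-\frac23\pi\pi'$, which is at least $I/3$. Hence $\varrho^2\le3a_H^2\le3b^2$. We take $b^2\le1/6$.

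For Gaussian densities $\phi_1,\phi_2,\phi$ with covariances $I+E_1$, $I+E_2$ and $I$, where $\|E_1\|,\|E_2\|<1$, we have $\int\phi_1\phi_2/\phi=\det(I-E_1E_2)^{-1/2}$. For two alternatives $S,S'$ this equals $(1-\varrho^2|S\cap S'|/m)^{-1}$. With $nT$ observations and independent draws $S,S'$, the mixture satisfies
$$1+\chi^2\le E\exp\big(2nT\varrho^2|S\cap S'|/m\big)\le E\exp\big(6Tb^2|S\cap S'|\log p\big)\le\exp\big(2m^2p^{6Tb^2-1}\big).$$
The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963).

Suppose $m^2\le Cp^{1-\delta'}$ for some $\delta'>0$, and $6Tb^2\le\delta'/2$. Then $\chi^2\to0$. The data are the same function of $(f,V)$ under all hypotheses. So, under the null or under some alternative, every estimator errs by at least half the separation with probability at least $1/2-o(1)$.

**Step 3: The depth.** We have $m^2\le4nm_H$, so the condition on $m$ holds in each of the following cases.

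- If $\kappa\le9$, take $H=0$ and $b$ a small constant. Then (D.1) is of order $\lambda=r_n$.
- If $\kappa>9$ and $p\ge n^{2+\delta}$, take the largest $H$ with $m_H\le\lambda^{-2}$, and $b$ a small constant. Then (D.1) is of order $\lambda^{2\beta}=r_n$, and $a_H\asymp1$.
- For part (ii), take $m_H\asymp n^{\min(\delta,1)/2}$ and $b=1/\log p$. Apart from the terminal block, each row of $\Gamma$ has boundedly many nonzero entries. That block has row and column sums at most $b$, so Assumption 3.3 holds. Since $\beta<1/2$, (D.1) exceeds $n^{-1/2}$ by a positive power of $n$. ∎

### D.2. Proof of Theorem 4.2

**Step 1: The design.** Take $\Omega=I_2$, so that $\alpha=0$. Take $b=a/2$ and $m_{H+1}=Mm_H$, where $M$ is a large fixed integer chosen last. Constants $c,C$ do not depend on $M$, except in the final conclusion.

Write $\gamma=\gamma^0+\gamma^1$, where $\gamma^1$ is the part on $I_{H+1}$. Let $S=I_0\cup\dots\cup I_H$ and $s=|S|\asymp m_H$. By Lemma A.1(ii), the nonzero entries of $\gamma^1$ are equal and of order $M^{-1}m_H^{-(1+\beta)/2}$.

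For a small constant $\delta_0$, take the smallest $H$ for which these entries are at most $\delta_0\lambda_n$. They are then of order $\lambda_n$, so
$$\|\gamma^1\|_2^2\asymp Ms\lambda_n^2,\qquad s\lambda_n^2\asymp M^{-2/(1+\beta)}\lambda_n^{2\beta/(1+\beta)}. \tag{D.2}$$
In particular $n^{-1/2}\ll s\lambda_n^2\to0$. Place all layers among the first $\lfloor p/2\rfloor$ controls. Each row of $\Gamma$ has $O(M)$ nonzero entries, so $\tau_n=0$ for large $n$.

Since $\Lambda_t'\gamma=0$,
$$\widehat d=\widehat U\gamma+\Pi\eta,\qquad\widehat y=\widehat U\gamma+\Pi\epsilon .$$
Here $\Pi$ is the projection that removes the additive effects and $\widehat F$. It depends only on $X$, and $\Pi\widehat U=\widehat U$. Given $X$, the $j$th coordinates of $\widehat U'\eta/N$ and $\widehat U'\epsilon/N$ are $\mathcal N(0,\widehat\Sigma_{jj}/N)$. With probability tending to one, all of them are at most $(1+o(1))\sqrt{2D\log p/N}$ in absolute value. We work on this event, on $\mathcal E$, and on (4.1).

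**Step 2: Each lasso selects at most $Cs$ variables.** Consider the treatment equation; the outcome equation is identical. Apply (B.3) to $\gamma^1$ and use $\|\Sigma\gamma^1\|_\infty\le\kappa\delta_0\lambda_n$. For $\delta_0$ small, depending on $\underline c$,
$$\widehat U'(\widehat d-\widehat U\gamma^0)/N=\zeta^1+\zeta^2,\qquad\|\zeta^1\|_2=o(\lambda_n\sqrt s),\qquad|\zeta_j^2|\le\ell_j-c\lambda_n .$$
Let $\gamma^0+h$ be a lasso solution. Then $\zeta^1+\zeta^2-\widehat\Sigma h$ is a subgradient of $\sum_j\ell_j|v_j|$ at that solution. Multiplying by $h$ gives
$$h'\widehat\Sigma h+c\lambda_n\|h_{S^c}\|_1\le C\lambda_n\sqrt s\,\|h\|_2 .$$
Hence $\|h\|_1\le C\sqrt s\,\|h\|_2$.

Cut $h$ into blocks of size $s$ in decreasing order of magnitude. Their norms sum to at most $\|h\|_2+\|h\|_1/\sqrt s\le C\|h\|_2$. Applying (B.1) blockwise gives $h'\widehat\Sigma h\ge\|h\|_2^2/2$, and so $\|h\|_2\le C\lambda_n\sqrt s$.

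Suppose a set $A$ of $\bar Rs$ variables outside $S$ is selected, for a fixed integer $\bar R$. The subgradient condition and (B.1), again applied blockwise, give
$$c\lambda_n\sqrt{\bar Rs}\le\|\zeta^1\|_2+\|(\widehat\Sigma h)_A\|_2\le\|\zeta^1\|_2+(\kappa+o(1))\|h\|_2\le C\lambda_n\sqrt s .$$
This is impossible for a large constant $\bar R$. So the union $\widehat J$ of the two selected sets has $|\widehat J|\le Cs$.

**Step 3: The omitted layer dominates.** Let $P_{\widehat J}$ project on the selected columns of $\widehat U$. Then
$$(I-P_{\widehat J})\widehat U\gamma=\widehat U(\gamma^1+v)$$
for some $v$ supported on $S\cup\widehat J$. Put $\Delta=\|\gamma^1+v\|_2$. For $M$ large, $v$ vanishes on at least half of $I_{H+1}$. Hence $\Delta^2\ge\|\gamma^1\|_2^2/2$ and $\|v\|_2\le3\Delta$.

The numerator of $\widehat\alpha_{FL}$ is
$$\frac{\widehat d'(I-P_{\widehat J})\widehat y}N=(\gamma^1+v)'\widehat\Sigma(\gamma^1+v)+\frac{(\eta+\epsilon)'\widehat Uv}N-\frac{\eta'P_{\widehat J}\epsilon}N+\frac{(\eta+\epsilon)'\widehat U\gamma^1+\eta'\Pi\epsilon}N .$$
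By (B.1), the first term is at least $\Delta^2/2$. By the score bound in Step 1 and (B.1), the second and third are at most $C\lambda_n\sqrt s\,\Delta$ and $Cs\lambda_n^2$ in absolute value. Conditioning on $X$ shows that the last is $O_P(n^{-1/2})$.

By (D.2), $\Delta^2\ge cMs\lambda_n^2$. For $M$ large, the numerator therefore exceeds $s\lambda_n^2$ with probability tending to one. The denominator is then positive and at most $\|\widehat d\|_2^2/N\le3$. The second relation in (D.2) completes the proof. ∎
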